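# When Can Preferences Replace Per-Step Rewards? A Sharp Threshold for Sample-Efficient RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a reinforcement learning problem that is learnable from per-step rewards remains learnable from comparisons of whole trajectories. The reward class at each step is an arbitrary norm ball. Let $N_{\rm step}(\epsilon)$ be the number of episodes needed to find an $\epsilon$-optimal policy from per-step rewards. For known deterministic dynamics and finitely many actions, we prove that information-directed sampling (IDS), using only Bradley–Terry comparisons, has Bayesian regret $\tilde O\big(\sqrt{T+N_{\rm step}(T^{-1/2})}\big)$ under every prior. Thus a per-step complexity $\epsilon^{-s}$ with $2<s<4$ gives regret $\tilde O(T^{s/4})$, and we show that this exponent is optimal. For unknown deterministic dynamics from an arbitrary class, a black-box reduction gives polynomial sample complexity whenever $s<4$. The reduction also covers stochastic dynamics when each reward class, viewed as a bandit class, has exponent below 4. At $s=4$ the transfer fails: a two-step problem with $N_{\rm step}(\epsilon)=O(\epsilon^{-4})$ can require $\exp(\Omega(\epsilon^{-1/2}))$ comparisons.

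## 1 Introduction

In reinforcement learning from human feedback (RLHF), the agent is told which of two trajectories is preferred. It is not told which steps earned the preference. A basic question is how much this loss of information costs.

Qi, Yang, Zhang and Yang (2025) brought IDS to RLHF with convex model classes that are products across steps. Their objective counts the information in the per-step rewards, although these are never observed, and their regret bound has the same form as bounds for ordinary RL. This suggests a general principle: *for convex product classes, what can be learned from per-step rewards can be learned from preferences.* We show that for norm balls the principle holds up to a sharp threshold, and we determine its worst-case price when the dynamics are known and deterministic.

**Main contributions:** Suppose that $N_{\rm step}(\epsilon)=O(\epsilon^{-s})$.

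1. For known deterministic dynamics, such as text generation from a fixed prompt, we bound the regret of IDS with preferences directly by $N_{\rm step}$ (Theorem 1). For $2\le s<4$ this gives regret $\tilde O(T^{s/4})$ and sample complexity $\tilde O(\epsilon^{-4/(4-s)})$.

2. For unknown dynamics, we turn a per-step learner into a preference learner with polynomial sample complexity (Theorem 2). The bound does not involve the number of states or actions, or the size of either model class.

3. We prove that the exponent $s/4$ is optimal and that polynomial transfer fails at $s=4$ (Theorem 3). We also show that convexity alone is not enough, and that stochastic dynamics need an additional hypothesis (Proposition 1).

**Highlights on technical novelty:** We extract a linear model from the mere existence of a per-step learner. If $n$ episodes suffice for accuracy $\Delta$, each reward class behaves like a linear class of dimension $d\approx n\Delta^2$ with misspecification $\Delta$. Unlike learnability, this structure survives summation over the steps. Extrapolating from whole trajectories multiplies the misspecification by $\sqrt d$. The resulting error $\sqrt n\,\Delta^2$ vanishes exactly when $n=o(\Delta^{-4})$.

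**Comparisons with related works:** Wang, Liu and Jin (2023) reduce RLHF to RL assuming a small eluder dimension of the reward class. Jia, Rakhlin and Xie (2025) compare outcome and process supervision assuming coverage. Our hypothesis is learnability itself, from which we derive an eluder bound. Chen, Jia, Rakhlin and Xie (2025) give an exponential separation between outcome and per-step feedback for generalized linear rewards. Our lower bound shares their idea of letting one step cancel the signal of another, and it locates the rate at which separations begin for norm balls. It does not contradict the asymptotic bound of Qi et al., which assumes posterior consistency and has a problem-dependent additive term.

## 2 Related Works

**Trajectory-level feedback:** Guarantees are known for tabular rewards (Efroni et al., 2021), linear and low-eluder classes (Wu and Sun, 2023), and kernel classes (Pavlovic et al., 2026). Ren and Xie (2026) study the offline problem.

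**Information-directed sampling:** IDS is due to Russo and Van Roy (2014), and the regularized form we use appears in Hao and Lattimore (2022). Our regret proof extends the trace argument of Russo and Van Roy (2016).

**Learnability and misspecification:** General characterizations of bandit learnability include Foster et al. (2021), Chen et al. (2024), and Hanneke and Wang (2026). Lemma 1 is a two-point argument of the kind behind the decision-estimation coefficient. Passing from such a bound to linear estimators follows Donoho (1994), and the Hilbert–Schmidt step in Lemma 2 is a standard device for 2-summing operators (Pietsch, 1987). The $\sqrt d$ amplification of misspecification is due to Du et al. (2020) and Lattimore et al. (2020).

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=1/(1+e^{-x})$. Mutual information is denoted by $\mathbb I$. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithms, including $\log|\mathcal A|$, and treats the horizon as fixed.

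### 3.2 Finite-horizon MDPs

The state space $\mathcal S$ and action space $\mathcal A$ are countable, the horizon is $H$, and the initial state is fixed. The dynamics $P$ belong to a known class $\mathcal P$. The mean reward $r=(r_1,\dots,r_H)$ belongs to a known class $\mathcal R$.

**Assumption 1 (norm balls).** $\mathcal R=\prod_{h}\mathcal R_h$, where each $\mathcal R_h$ is a nonempty convex set of functions $\mathcal S\times\mathcal A\to[-\frac12,\frac12]$ with $\mathcal R_h=-\mathcal R_h$.

This holds throughout, except in Proposition 1(a). It covers balls of linear, kernel, Lipschitz and Besov classes, with different choices allowed at different steps. On the span of $\mathcal R_h$, let $|\xi|_h=\inf\{t>0:\xi\in t\mathcal R_h\}$.

A trajectory is a sequence $\tau=(x_1,\dots,x_H)$ of state-action pairs. Its return is $r(\tau)=\sum_h r_h(x_h)$.

### 3.3 Interaction protocol

In each episode the agent selects a policy and observes its trajectory $\tau$.

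- With **per-step feedback**, it also observes independent signs $y_h\in\{\pm1\}$ with means $r_h(x_h)$.
- With **preference feedback**, it observes an independent trajectory $\tau_0$ of a fixed baseline policy $\pi_0$, and a bit with mean $\sigma(r(\tau)-r(\tau_0))$.

Put $\kappa=1+e^H$. All preference probabilities lie in $[1/\kappa,1-1/\kappa]$.

### 3.4 Sample complexity and Bayesian regret

The value of a policy is its expected return. Let $N_{\rm step}(\epsilon)$ and $N_{\rm pref}(\epsilon)$ be the least numbers of episodes with which, under the respective feedback, some algorithm outputs an $\epsilon$-optimal deterministic policy with probability at least $3/4$ for every $(P,r)\in\mathcal P\times\mathcal R$.

Regret is the total suboptimality of the policies selected in $T$ episodes. Its expectation under a prior is the Bayesian regret $BR_T$.

## 4 The IDS Algorithm for Known Dynamics

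### 4.1 Algorithm description

Suppose that $P$ is known and deterministic, $\pi_0$ is deterministic, and $2\le A=|\mathcal A|<\infty$. There are at most $A^H$ feasible trajectories. Let $\tau^*$ be the optimal one, with ties broken in a fixed order.

We work in blocks of $J=\lceil\kappa\log(\kappa T)\rceil$ episodes. Playing $\tau$ throughout a block gives bits $o_1,\dots,o_J$, from which we form

$$Y_\tau=\sum_{j=1}^J\frac1j\Big(\prod_{i\le j}o_i-\prod_{i\le j}(1-o_i)\Big).$$

This is a truncated inverse-sampling estimator (DeGroot, 1959). We have $\sum_{j\ge1}(p^j-(1-p)^j)/j=\log\frac p{1-p}$, and the omitted tail is at most $\kappa e^{-J/\kappa}$. Hence

$$|Y_\tau|\le B:=1+\log J,\qquad \big|\mathbb E[Y_\tau\mid r]-(r(\tau)-r(\tau_0))\big|\le 1/T.\tag{1}$$

> **Algorithm 1 (IDS).** Before block $t$, compute the posterior of $r$. Throughout the block, play
> $$\arg\max_\tau\ \mathbb E_t[r(\tau)]+\lambda\,\mathbb I_t(\tau^*;Y_\tau).$$

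The subscript $t$ denotes conditioning on the past. The objective counts only information that the agent will observe.

### 4.2 Constructing a linear surrogate

**Definition 1.** Let $d\ge1$ and $\Delta\in(0,1]$. The class $\mathcal R$ is *$(d,\Delta)$-regular* on sets $\mathcal X_h\subset\mathcal S\times\mathcal A$ if there are probability measures $\mu_h$ on $\mathcal X_h$ such that

$$\sup_{x\in\mathcal X_h}|\xi(x)|\le\Delta|\xi|_h+\sqrt d\,\|\xi\|_{L_2(\mu_h)}\quad\text{for all }h\text{ and }\xi\in\operatorname{span}\mathcal R_h.\tag{2}$$

**Lemma 1.** *Let $P\in\mathcal P$ be deterministic, and let $\mathcal X_h$ be the set of pairs reachable at step $h$. If $n\ge\max\{1,N_{\rm step}(\Delta)\}$, then $\mathcal R$ is $(d,\Delta)$-regular with $d=(4\sqrt n\,\Delta+2)^2$. A trajectory with marginals $\mu_h$ can be sampled in $n+1$ episodes without knowing $P$.*

*Proof.* Run the per-step learner on $P$ with fair signs, which corresponds to reward zero. Let $\mu^{\rm run}$ be the law of a uniformly chosen episode and $\mu^{\rm out}$ the law of the trajectory of its output. Let $\mu_h$ be the step-$h$ marginal of their average.

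Fix $\xi\in\operatorname{span}\mathcal R_h$ and take

$$t>\max\big\{|\xi|_h,\ \sqrt{8n}\,\|\xi\|_{L_2(\mu_h^{\rm run})}\big\}.$$

The reward equal to $\xi/t$ at step $h$ and zero elsewhere belongs to $\mathcal R$. The KL divergence from a fair sign to a sign with mean $u\in[-\frac12,\frac12]$ is at most $u^2$. By the chain rule, the divergence from the zero-reward run to the run with this reward is at most $1/8$. Their total variation distance is therefore at most $1/4$.

So in the zero-reward run, with probability at least $1/2$, the output satisfies $\xi(\hat x_h)\ge\sup\xi-t\Delta$. This gives

$$\sup\xi\le t\Delta+\sqrt2\,\|\xi\|_{L_2(\mu_h^{\rm out})}.$$

Both $L_2$ norms are at most $\sqrt2\|\xi\|_{L_2(\mu_h)}$. Take the infimum over $t$, and repeat with $-\xi$. ∎

For a regular class, view each $\xi\in\mathcal R$ as a vector in the Hilbert space $\mathbb H=\bigoplus_hL_2(\mu_h)$, with norm $\|\cdot\|_\mu$. Put

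$$k=Hd,\qquad\delta=H\Delta.$$

A *contrast* $z$ is a probability distribution on pairs $(\tau,\tau')$ of elements of $\prod_h\mathcal X_h$. We write $\xi(z)=\mathbb E_z[\xi(\tau)-\xi(\tau')]$.

**Lemma 2.** *If $\mathcal R$ is $(d,\Delta)$-regular, there are vectors $w_z\in\mathbb H$ and a subspace $E\subset\mathbb H$ of dimension at most $4k$ such that, for all contrasts $z$ and all $\xi\in\mathcal R$,*

$$\|w_z\|_\mu\le2\sqrt k,\qquad|\xi(z)-\langle w_z,\xi\rangle|\le2\delta,\qquad\operatorname{dist}(\xi,E)\le2\delta.\tag{3}$$

*Proof.* Fix $h$. By (2), evaluation at $x\in\mathcal X_h$ is dominated by a sum of two seminorms. The Hahn–Banach theorem splits it into two linear functionals, one dominated by each. Hence there is $w_x\in L_2(\mu_h)$ with

$$\|w_x\|\le\sqrt d,\qquad|\xi_h(x)-\langle w_x,\xi_h\rangle|\le\Delta\quad\text{for all }\xi_h\in\mathcal R_h.$$

Define an operator on $L_2(\mu_h)$ by $(Ku)(x)=\langle w_x,u\rangle$. Its squared Hilbert–Schmidt norm is $\mathbb E_{x\sim\mu_h}\|w_x\|^2\le d$. Thus $K=K_1+K_2$, where $\operatorname{rank}K_1\le4d$ and $\|K_2\|\le1/2$.

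For $\xi_h\in\mathcal R_h$, the vector $e=\xi_h-K\xi_h$ has norm at most $\Delta$, and

$$\xi_h=(I-K_2)^{-1}K_1\xi_h+(I-K_2)^{-1}e.$$

So $\xi_h$ is within $2\Delta$ of $E_h=(I-K_2)^{-1}\operatorname{range}K_1$. Finally, take $E=\bigoplus_hE_h$, $w_\tau=(w_{x_1},\dots,w_{x_H})$ and $w_z=\mathbb E_z[w_\tau-w_{\tau'}]$. ∎

### 4.3 Regret analysis of Algorithm 1

**Theorem 1.** *In the setting of Section 4.1, let $n=\max\{1,N_{\rm step}(T^{-1/2})\}$. For every prior on $\mathcal R$, Algorithm 1 with the $\lambda$ given in Appendix A.1 satisfies*

$$BR_T\le C\,BH\sqrt{J\,(n+T)\log A}.$$

*Thompson sampling over the same blocks satisfies this bound without knowing $n$. There is also a randomized algorithm whose expected regret satisfies it for every $r\in\mathcal R$.*

The proof is in Appendix A.1.

**Remark 1.** The exponential factor $\kappa$ in $J$ comes only from the link function. If the agent instead receives the sum $\sum_hy_h$, the same proof gives $CH^2\sqrt{(n+T)\log A}$.

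### 4.4 Applications

**Corollary 1.** *In the setting of Section 4.1, the following hold.*

1. *If $N_{\rm step}(\epsilon)\le D\epsilon^{-2}$ with $D\ge1$, the preference regret is $\tilde O(\sqrt{DT})$.*
2. *If $N_{\rm step}(\epsilon)=O(\epsilon^{-s})$ with $2\le s<4$, the preference regret is $\tilde O(T^{s/4})$ and $N_{\rm pref}(\epsilon)=\tilde O(\epsilon^{-4/(4-s)})$.*
3. *If the per-step minimax regret is $O(T^\gamma)$ with $\frac12\le\gamma<\frac34$, the preference regret is $\tilde O\big(T^{1/(4(1-\gamma))}\big)$.*

*Proof.* Substitute into Theorem 1. To convert a regret bound to a sample complexity bound, output a uniformly chosen episode and apply Markov's inequality. ∎

## 5 A Black-Box Algorithm for Unknown Dynamics

A per-step learner can optimize any known $\xi\in\mathcal R$ in the real MDP, because we can simulate its reward signals. We use it to find policies whose preference labels determine all values.

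### 5.1 Algorithm description

A *batch* is the list of trajectory pairs from $m_1$ episodes of one policy. We identify it with its empirical distribution, which is a contrast.

The subroutine $\mathrm{Plan}(\xi)$ runs the per-step learner $L$ times at accuracy $\delta$, with signs simulated from $\xi$. It collects a fresh batch for each of the $L$ outputs. It returns the batch $z$ with the largest $\xi(z)$, together with its policy.

> **Algorithm 2.**
> 1. Draw a sample $X$ of $m_0$ independent sequences with marginals $\mu_h$. Let $\|\xi\|_X^2$ be the sample mean of $\sum_h\xi_h(x_h)^2$. Set $\mathcal V=\emptyset$.
> 2. Let $\mathcal H=\{\xi\in\mathcal R:\sum_{z\in\mathcal V}\xi(z)^2\le\delta^2\}$. Start an empty list of *probes* $\xi_1,\xi_2,\dots$. While some $\xi\in\mathcal H$ satisfies $\|\xi-\sum_ic_i\xi_i\|_X>21\delta$ for all $\|c\|_2\le1$, append such a $\xi$.
> 3. Call $\mathrm{Plan}$ on each $\pm\xi_i$. If a call on $\pm\xi_i$ returns $z$ with $|\xi_i(z)|>\delta$, add this one batch to $\mathcal V$ and return to line 2.
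> 4. Fit $\hat r$ to the preference labels in $\mathcal V$ by least squares over an $\alpha$-net of $\mathcal R$. Output the policy returned by $\mathrm{Plan}(\hat r)$.

The net in line 4 is a smallest one for the seminorm $\sum_h\max|\xi_h|$, with the maxima taken over the pairs that occur in $\mathcal V$.

### 5.2 Sample complexity of Algorithm 2

By $\mathcal R_h$ *as a bandit class* we mean the one-step problem with action set $\mathcal S\times\mathcal A$ and reward class $\mathcal R_h$.

**Theorem 2.** *Let $C_0\ge1$ and $2\le s<4$. Suppose that one of the following holds for all $\epsilon\in(0,1]$.*

- **(A)** *Every $P\in\mathcal P$ is deterministic, and $N_{\rm step}(\epsilon)\le C_0\epsilon^{-s}$.*
- **(B)** *The class $\mathcal P$ is arbitrary, $N_{\rm step}(\epsilon)\le C_0\epsilon^{-s_0}$ for some finite $s_0$, and each $\mathcal R_h$ as a bandit class has sample complexity at most $C_0\epsilon^{-s}$.*

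*Then $N_{\rm pref}(\epsilon)$ is bounded by a polynomial in $C_0$, $H$, $\kappa$ and $1/\epsilon$. The polynomial depends only on $s$ and, in case (B), on $s_0$.*

The proof is in Appendix A.2.

## 6 Lower Bounds

The following bounds hold even if the agent chooses both policies in each comparison.

**Theorem 3.** *There are problems satisfying Assumption 1, with $H=2$ and known deterministic dynamics, that have the following properties.*

1. *For each $s\in(2,4]$ and all sufficiently large $T$, there is a problem with at most $CT$ actions and $N_{\rm step}(\epsilon)\le C\epsilon^{-s}$ for all $\epsilon\in(0,1]$, and a prior under which every preference algorithm has*
$$BR_T\ge c\,T^{s/4}/\log T.$$
*Moreover, $N_{\rm pref}\big(c\,T^{s/4-1}/\log T\big)>T$.*
2. *There is a single problem with $N_{\rm step}(\epsilon)\le C\epsilon^{-4}$ and $N_{\rm pref}(\epsilon)\ge\exp(1/\sqrt{2\epsilon})$ for all small $\epsilon$. Each of its reward classes also has complexity at most $C\epsilon^{-4}$ as a bandit class.*

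Thus both exponents in Corollary 1(2) are optimal, and neither case of Theorem 2 extends to $s=4$.

**Proposition 1.** *For every $N\ge8$, there are problems with $N_{\rm step}(\epsilon)\le C\epsilon^{-2}\log N$ for $\epsilon\in(0,1]$ and $N_{\rm pref}(1/8)\ge N/4$, of each of the following kinds:*

- **(a)** *known deterministic dynamics, with $\mathcal R$ a product of convex sets that need not be symmetric;*
- **(b)** *known stochastic dynamics, with $\mathcal R$ satisfying Assumption 1.*

The proofs are in Appendices A.3 and A.4.

## 7 Conclusion

For norm-ball rewards and deterministic dynamics, a per-step exponent below 4 guarantees polynomial learning from preferences, and exponent 4 does not. With known dynamics and finitely many actions, IDS attains the optimal worst-case exponent below this threshold.

These results are statistical, and we make no claim of computational efficiency. We have not determined the best polynomial in Theorem 2. Our matching lower bound concerns the sample complexity hypothesis of Corollary 1(2), so the stronger regret hypothesis of Corollary 1(3) may permit a better exponent.

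## A Proofs of the Theorems and Proposition

### A.1 Proof of Theorem 1

If $T<J$, the trivial bound $HT$ suffices. Otherwise let $m=\lceil T/J\rceil$, so that $mJ\le2T$. Completing the last block can only increase regret.

Apply Lemmas 1 and 2 with $\Delta=T^{-1/2}$. Then

$$kT\le32H(n+T),\qquad\delta=H/\sqrt T.\tag{4}$$

**Step 1 (decompose the regret).** Fix a block $t$. Let $p_\tau=\mathbb P_t(\tau^*=\tau)$ and $I_t=\sum_\tau p_\tau\mathbb I_t(\tau^*;Y_\tau)$. Thompson sampling draws its trajectory from $p$.

Write $\bar w_\tau$ for the vector of the contrast $(\tau,\tau_0)$, and $\Pi$ for the orthogonal projection onto $E$. By (1) and (3),

$$f_r(\tau):=\mathbb E[Y_\tau\mid r]=\langle\bar w_\tau,\Pi r\rangle+\langle\bar w_\tau,(I-\Pi)r\rangle+e_r(\tau),\qquad|e_r(\tau)|\le3\delta.\tag{5}$$

On the support of $p$, define the matrix

$$M_{\tau\tau'}=\sqrt{p_\tau p_{\tau'}}\Big(\mathbb E_t[f_r(\tau')\mid\tau^*=\tau]-\mathbb E_t[f_r(\tau')]\Big).$$

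By (1), the expected per-episode regret of Thompson sampling is at most $\operatorname{tr}M+2/T$. Pinsker's inequality gives $\|M\|_F^2\le2B^2I_t$.

**Step 2 (bound the trace).** The three terms of (5) give $M=M_1+M_2+M_3$, with the following properties.

- The rank of $M_1$ is at most $4k$.
- The entries of $M_2$ are inner products of the vectors $\sqrt{p_\tau}(I-\Pi)(\mathbb E_t[r\mid\tau^*=\tau]-\mathbb E_tr)$ with the vectors $\sqrt{p_{\tau'}}\,\bar w_{\tau'}$. The squared norms in these two families sum to at most $4\delta^2$ and $4k$. So the nuclear norm of $M_2$ is at most $4\sqrt k\delta$.
- Both $\|M_3\|_F$ and $|\operatorname{tr}M_3|$ are at most $6\delta$.

Let $Q$ be the orthogonal projection onto the column space of $M_1$. Since $\|Q\|_F\le2\sqrt k$,

$$\begin{aligned}\operatorname{tr}M&=\operatorname{tr}(QM)+\operatorname{tr}((I-Q)M_2)+\operatorname{tr}M_3-\operatorname{tr}(QM_3)\\&\le2\sqrt k\,\|M\|_F+22\sqrt k\,\delta.\end{aligned}$$

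The per-episode regret of Thompson sampling is therefore at most

$$B\sqrt{8kI_t}+24\sqrt k\,\delta.\tag{6}$$

**Step 3 (sum over blocks).** For either algorithm, the chain rule and data processing bound the total expected information about $\tau^*$ by $H\log A$. By (6) and Cauchy–Schwarz, Thompson sampling has

$$BR_T\le JB\sqrt{8kmH\log A}+24mJ\sqrt k\,\delta.\tag{7}$$

The objective of Algorithm 1 is at least its average under $p$. By (6), its per-episode regret minus $\lambda$ times its information gain is thus at most $2B^2k/\lambda+24\sqrt k\delta$. Summing with

$$\lambda=B\sqrt{2km/(H\log A)}$$

gives (7) again. Now use (4), $mJ\le2T$ and $J\ge H$.

Finally, there are only finitely many deterministic algorithms for $T$ episodes. The minimax theorem turns a bound for every finitely supported prior into the same worst-case bound for a mixture of these algorithms. ∎

### A.2 Proof of Theorem 2

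Below, "polynomial" has the meaning given in the theorem.

**Step 1 (parameters).** Lemma 1 shows that $\mathcal R$ is $(CC_0\Delta^{2-s},\Delta)$-regular for every $\Delta\in(0,1]$. In case (A), apply it to the true dynamics, with $\mathcal X_h$ the reachable sets. In case (B), apply it to each bandit class, with $\mathcal X_h=\mathcal S\times\mathcal A$. The measures $\mu_h$ can be sampled at polynomial cost in case (A) and without interaction in case (B).

Let $\bar m$ be the integer in Lemma 4 (Appendix B). We have

$$\delta\sqrt{\bar m}\le C\sqrt{C_0H^3\log(2+1/\Delta)}\;\Delta^{(4-s)/2}.$$

Since $s<4$, this can be made smaller than any $\beta>0$ with $1/\Delta$ polynomial in $C_0$, $H$ and $1/\beta$. Lemma 4 therefore gives a function $U(\beta)\ge1$, polynomial in the same quantities, that bounds both the log-size of a $\beta$-net of $\mathcal R$ and the length of every $\beta$-eluder sequence.

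From now on, fix $\Delta$ with $1/\Delta$ polynomial and $207\,\delta\sqrt{\bar m}\le\epsilon$. Put $R=1+\sqrt{\bar m}$.

**Step 2 (the sample and the probes).** Take a $\delta/(4R)$-net of $\mathcal R$ and scale it by $R$. Apply Hoeffding's inequality to the squared norms of its elements, with

$$m_0=\big\lceil CR^4H^2\delta^{-4}\,U(\delta/(4R))\big\rceil.$$

With probability at least $11/12$, empirical and true squared norms differ by at most $\delta^2/4$ on the net. On this event,

$$\big|\|\zeta\|_X-\|\zeta\|_\mu\big|\le\delta\qquad\text{for all }\zeta\in R\mathcal R.\tag{8}$$

With at most $\bar m$ probes, every residual in line 2 belongs to $R\mathcal R$, because $\|c\|_1\le\sqrt{\bar m}$. By (8) and Lemma 4(b), each probe list has fewer than $\bar m$ elements. We abort if a list reaches this length.

**Step 3 (termination).** The added batches, paired with the probes that caused their addition, form a $\delta$-eluder sequence. Thus $|\mathcal V|\le U(\delta)$, and the number of calls to $\mathrm{Plan}$ is polynomial.

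Let $z_\pi$ be the law of the trajectory pair under $(\pi,\pi_0)$. For polynomial $L$ and $m_1$, with probability at least $11/12$, every call $\mathrm{Plan}(\xi)$ produces a $\delta$-optimal candidate and estimates $\xi(z_\pi)$ within $\delta$ for each candidate $\pi$. Its returned batch then satisfies $\xi(z)\ge\sup_\pi\xi(z_\pi)-2\delta$, and its returned policy is $3\delta$-optimal.

At termination, therefore, $|\xi_i(z_\pi)|\le3\delta$ for every final probe and every policy. Each $\xi\in\mathcal H$ can be written as $\sum_ic_i\xi_i+\zeta$, where $\|c\|_1\le\sqrt{\bar m}$, $\zeta\in R\mathcal R$ and $\|\zeta\|_\mu\le22\delta$. Applying (3) to $\zeta/R$ gives

$$|\xi(z_\pi)|\le3\delta\sqrt{\bar m}+2R\delta+44\sqrt k\,\delta\le51\,\delta\sqrt{\bar m}\quad\text{for all }\xi\in\mathcal H\text{ and all }\pi.\tag{9}$$

**Step 4 (the labels).** No label is read before line 4. Given the trajectories, the labels are thus independent with their Bradley–Terry means $g_i$. Let $\hat g_i$ be the fitted means. The usual least-squares oracle inequality for a finite class, which follows from Hoeffding's inequality and a union bound, gives with probability at least $11/12$

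$$\sum_i(\hat g_i-g_i)^2\le C\big(m_1U(\delta)\alpha^2+U(\alpha)\big).$$

Put $\xi=(r-\hat r)/2\in\mathcal R$. Since $\sigma'\ge1/(2\kappa)$ on $[-H,H]$, Jensen's inequality gives

$$\sum_{z\in\mathcal V}\xi(z)^2\le C\kappa^2\big(U(\delta)\alpha^2+U(\alpha)/m_1\big).$$

Choose $1/\alpha$, and then $m_1$, polynomially large so that this is at most $\delta^2$. Then $\xi\in\mathcal H$. By (9), $|r(z_\pi)-\hat r(z_\pi)|\le102\,\delta\sqrt{\bar m}$ for every $\pi$. The output has suboptimality at most $204\,\delta\sqrt{\bar m}+3\delta\le\epsilon$. The three failure probabilities sum to at most $1/4$. ∎

### A.3 Proof of Theorem 3

The first step carries hints about the best action at every resolution, and the second step can cancel them. The hints are incoherent sketches, as in Nelson et al. (2014).

**Step 1 (construction).** Fix $N\ge8$ and $0<\rho\le1/4$. Let $m=\lceil\log_4N\rceil$. For $j\in[m]$, put

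$$\eta_j=\rho2^{-j},\qquad k_j=\lceil6\cdot4^j\log N\rceil.$$

Choose vectors $c_{j,1},\dots,c_{j,N}\in\{\pm1\}^{k_j}$ with $|\langle c_{j,i},c_{j,i'}\rangle|\le2^{-j}k_j$ for $i\ne i'$. Random signs have this property with positive probability, by Hoeffding's inequality.

The first action is the baseline, an *arm* $i\in[N]$, or a *hint* $(j,l)$ with $l\in[k_j]$. There are at most $CN\log N$ actions. The second state records the first action, and the second reward depends only on that state. Define

$$\mathcal R_1=\Big\{r_1(i)=\rho\theta_i,\quad r_1(j,l)=\eta_j\sum_i\theta_ic_{j,i}(l)\ :\ \|\theta\|_1\le1\Big\},$$

$$\mathcal R_2=\{r_2:\ |r_2(j,l)|\le\eta_j\text{ for all }j,l\}.$$

All unspecified rewards are zero. Assumption 1 holds.

**Step 2 (per-step learning).** We claim that each $r_h$ can be estimated uniformly within $a$ from its own signals, with probability at least $1-1/N$, using at most

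$$C a^{-2}\min\{\rho^2a^{-2},N\}\log^2N\tag{10}$$

episodes.

If $a\ge\rho$, use the estimate zero. If $a\le2\eta_m$, sample every action $Ca^{-2}\log N$ times. This meets (10), because in this case $\rho^2a^{-2}\ge N/4$.

Otherwise take the least $j$ with $\eta_j\le a/2$. Then $4^j\le\min\{16\rho^2a^{-2},4N\}$. Sample every hint of level at most $j$ for $Ca^{-2}\log N$ episodes, which again meets (10). Estimate these hints by sample means and all higher-level hints by zero.

It remains to estimate $r_1$ on the arms. Incoherence gives

$$\Big|\frac{2^j}{k_j}\sum_lc_{j,i}(l)\,r_1(j,l)-\rho\theta_i\Big|\le\eta_j\le a/2.$$

Substitute the sample means in the sum. The result is $2^j$ times an average of at least $C4^ja^{-2}\log N$ independent signs. Hoeffding's inequality and a union bound make its deviation at most $a/2$ for all $i$. This proves the claim.

Taking $a=\epsilon/4$ and maximizing the estimated return gives an $\epsilon$-optimal action. For $q=s-2\in(0,2]$, the inequality $\min\{x,y\}\le x^{q/2}y^{1-q/2}$ yields

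$$N_{\rm step}(\epsilon)\le C\rho^qN^{1-q/2}(\log N)^2\,\epsilon^{-s}.\tag{11}$$

**Step 3 (preference learning).** Draw $i$ uniformly from $[N]$, take $\theta=e_i$, and set $r_2=-r_1$ on all hints. Arm $i$ has return $\rho$, and every other action has return zero. If $T\rho^2\le N/16$, Lemma 5 gives

$$BR_T\ge3\rho T/4,\qquad N_{\rm pref}(\epsilon)>T\quad\text{for all }\epsilon<\rho.\tag{12}$$

For part 1, take $N=\lfloor T^{q/2}/\log^2T\rfloor$ and $\rho=\frac14\sqrt{N/T}$. The right side of (11) is at most $C\epsilon^{-s}$, while $\rho T\ge cT^{s/4}/\log T$.

**Step 4 (one problem at the threshold).** Use a copy of the construction for each integer $b\ge b_0$, with $\rho_b=2^{-b}$ and $N_b=\lceil\exp(2^{b/2})\rceil$. Take the disjoint union of the action sets and, at each step, the product of the reward classes. Choose $b_0$ so that $\sum_b1/N_b\le1/4$.

Estimating every copy by Step 2 costs at most

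$$Ca^{-4}\sum_b\rho_b^2\log^2N_b\le Ca^{-4}.$$

This proves both upper bounds in part 2. For small $\epsilon$, choose $b$ with $\rho_b/2\le\epsilon<\rho_b$ and set all other copies to zero. By (12), $N_{\rm pref}(\epsilon)\ge N_b\ge\exp(1/\sqrt{2\epsilon})$. ∎

### A.4 Proof of Proposition 1

**(a)** Use the two-step dynamics of Appendix A.3 with a single level of $O(\log N)$ hints, whose sign vectors $c_i$ have normalized inner products at most $1/16$ in absolute value. Let $\theta$ range over the probability simplex, and set

$$r_1(\text{baseline})=\tfrac14,\quad r_1(i)=\tfrac12\theta_i,\quad r_1(l)=\tfrac18\sum_i\theta_ic_i(l),\quad|r_2(l)|\le\tfrac18.$$

Only an arm with $\theta_i>1/2$ can beat the baseline. As in Step 2 above, $O(\log N)$ per-step observations estimate every $\theta_i$ within $1/8$. At most three estimates exceed $3/8$, and these include any arm that beats the baseline. Sampling these arms $O(\epsilon^{-2})$ times suffices.

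For preferences, take $\theta=e_i$ and cancel the hints. Only arm $i$ is $1/8$-optimal, and Lemma 5 applies with $\rho=1/2$.

**(b)** Let $H=3$. The first action is the baseline, an arm $i$ leading to state $i$, or a single hint action leading to a uniform state $v\in\{\pm1\}^N$. The state then stays fixed. For $\|\theta\|_1,\|\theta'\|_1\le1$, set

$$r_2(i)=\theta_i/2,\qquad r_2(v)=\langle v,\theta\rangle/2,\qquad r_3(v)=\langle v,\theta'\rangle/2,$$

with all other rewards zero. The hint action has value zero. After playing it, $v_iy_2$ is a sign with mean $\theta_i/2$, so $C\epsilon^{-2}\log N$ episodes suffice.

For preferences, take $\theta=-\theta'=e_i$. Every trajectory has return zero except that of arm $i$, and Lemma 5 applies with $\rho=1/2$. ∎

## B Technical Lemmas

### B.1 Covering, spanning and eluder bounds

**Lemma 3.** *Let $v_1,\dots,v_m$ be vectors of norm at most $b$ in a Hilbert space, each within $1/10$ of a subspace $E$ of dimension at most $D$. Put $V_j=I+\sum_{i<j}v_i\otimes v_i$. If $\langle v_j,V_j^{-1}v_j\rangle\ge1/16$ for all $j$, then $m\le CD\log(2+b)$.*

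*Proof.* Work in the span of $E$ and the vectors. The determinant lemma gives $\det V_{m+1}\ge(17/16)^m$. Fischer's inequality for the blocks $E$ and $E^\perp$ gives

$$\log\det V_{m+1}\le D\log(1+mb^2/D)+m/100.$$

Hence $m/(20D)\le\log(1+b^2m/D)$, which implies the claim. ∎

Following Russo and Van Roy (2013), call a sequence of pairs $(\xi_j,z_j)$, with $\xi_j\in\mathcal R$ and $z_j$ a contrast, a *$\beta$-eluder sequence* if

$$\sum_{i<j}\xi_j(z_i)^2\le\beta^2<\xi_j(z_j)^2\qquad\text{for all }j.$$

Nets below are subsets of $\mathcal R$, taken in the seminorm $\|\xi\|_\infty=\sum_h\sup_{\mathcal X_h}|\xi_h|$.

**Lemma 4.** *Let $\mathcal R$ be $(d,\Delta)$-regular, and put $\bar m=\lceil C_*k\log(2+H/\delta)\rceil$ for a sufficiently large absolute constant $C_*$.*

- **(a)** *$\mathcal R$ has a $7\sqrt k\delta$-net of size at most $e^{\bar m}$.*
- **(b)** *If $\xi_1,\dots,\xi_m\in\mathcal R$ satisfy $\|\xi_j-\sum_{i<j}c_i\xi_i\|_\mu>20\delta$ for all $j$ and all $\|c\|_2\le1$, then $m<\bar m$.*
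- **(c)** *If $\beta\ge40\delta\sqrt{\bar m}$, every $\beta$-eluder sequence has length less than $\bar m$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace $E$ of Lemma 2. Note that $\|\xi\|_\mu\le\sqrt H/2$ on $\mathcal R$.

(a) Take a maximal subset of $\mathcal R$ whose projections are $\delta$-separated. By comparing volumes, it has at most $(1+\sqrt H/\delta)^{4k}$ elements. By (3), every $\xi\in\mathcal R$ has a member $\xi'$ of this set with $\|\xi-\xi'\|_\mu\le5\delta$. Summing (2) over $h$ gives $\|\xi-\xi'\|_\infty\le2\delta+5\sqrt k\delta$.

(b) The vectors $v_j=\xi_j/(20\delta)$ are within $1/10$ of $E$, and

$$\langle v_j,V_j^{-1}v_j\rangle=\min_c\Big\{\|c\|_2^2+\big\|v_j-\sum_{i<j}c_iv_i\big\|_\mu^2\Big\}\ge1.$$

Apply Lemma 3.

(c) Suppose that there is such a sequence of length $\bar m$. Set

$$S=\sqrt H\,\Pi+2\delta(I-\Pi),\qquad u_j=S^{-1}\xi_j,\qquad v_j=Sw_{z_j}/\beta.$$

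By (3), we have $\|u_j\|_\mu^2\le2$, $\|v_j\|_\mu\le1+\sqrt H/\delta$, and $\operatorname{dist}(v_j,E)\le4\sqrt k\delta/\beta\le1/10$. Also,

$$\big|\langle v_i,u_j\rangle-\xi_j(z_i)/\beta\big|\le\frac1{20\sqrt{\bar m}}.$$

It follows that $|\langle v_j,u_j\rangle|\ge1/2$ and $\langle u_j,V_ju_j\rangle\le2+(21/20)^2\le4$. Cauchy–Schwarz gives $\langle v_j,V_j^{-1}v_j\rangle\ge1/16$. For large $C_*$, this contradicts Lemma 3. ∎

### B.2 Finding one arm from comparisons

**Lemma 5.** *Consider a reference problem with $N\ge8$ arms. Let problem $i$ have the same dynamics and returns, except that the return of arm $i$ is larger by $\rho$. If $i$ is uniform and $T\rho^2\le N/16$, any action chosen from at most $T$ comparisons equals arm $i$ with probability at most $1/4$.*

*Proof.* The KL divergence between bits with means $\sigma(x)$ and $\sigma(y)$ is at most $(x-y)^2/8$. Each comparison involves at most two arms. Writing $\mathbb P_0$ for the reference law, the chain rule gives

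$$\sum_iD_{\rm KL}(\mathbb P_0\Vert\mathbb P_i)\le T\rho^2/4.$$

By Pinsker's and Jensen's inequalities, the success probability is at most $1/N+\sqrt{T\rho^2/(8N)}\le1/4$. ∎
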